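# One Threshold Suffices: Near-Optimal Protocol Selection for Competing Flows on Heavily Loaded Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sender can claim more bandwidth by switching to a more aggressive transport protocol, but only by a bounded factor $K$. Which flows should switch, and how much can be gained? We study these questions on networks of general topology, with weighted proportionally fair sharing, Poisson arrivals and a common flow size distribution. We analyze a rule that needs no coordination: a flow is aggressive exactly when its remaining size is below a threshold. The threshold depends only on $K$ and the size distribution. The rule is stable at every load strictly within capacity. In heavy traffic, assuming a finite third moment of the sizes and linearly independent bottleneck links, we find its mean completion time exactly to first order. We prove that it is within a factor $(2-1/K)d$ of the offline optimum, where $d$ is the largest number of bottlenecks on one route. No local rule that ignores routes can guarantee a factor below $d$. By contrast, when $d=1$, favoring only the shortest flow gains nothing to first order over using a single protocol, and it can lose a factor arbitrarily close to $K$ to the threshold rule.

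**Index Terms**—Network protocol selection, flow completion time, bandwidth sharing, heavy traffic, online algorithms

## 1 Introduction

Flows that share a link do not share it equally. Their rates depend on the protocols they run, so an operator who chooses protocols also schedules the network. Zhang et al. [1] made this observation into an optimization problem. Each protocol has a weight, bandwidth is divided in proportion to weights, and the goal is to minimize total completion time. Their algorithm learns the most and least aggressive protocols, gives the first to the shortest flow, and gives the second to all others. Its guarantees require all flows to follow one path. General topologies are treated by simulation, and independent decisions at the sources are left open.

Behind the learning problem lies a control problem: what should be done once the weights are known? With unbounded weights, one link can run shortest-remaining-processing-time (SRPT), which is optimal [2]. A finite set of protocols cannot do this. One favored flow among $n$ receives at most a $K/n$ share, which vanishes as congestion grows. On a network, even SRPT is a poor target, since it can be unstable at loads within capacity [3].

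In this work, we show that a single size threshold solves the control problem in heavy traffic, up to a factor that depends only on the number of bottlenecks per route.

### 1.1 Use Cases: Selection at the Source

**Transport variants.** A sender or proxy can change the congestion controller of a running transfer, for example from a background variant to a standard one.

**Tunable aggressiveness.** A connection can emulate several TCP connections [4]. Here $K$ is the largest multiplier allowed.

**Service classes.** A network may offer several classes with fixed relative weights and let each flow choose among them.

In each case the sender usually knows how much data remains, but knows little about other flows.

### 1.2 Our Contributions

Three obstacles stand in the way of a guarantee on general networks.

- **Priorities can waste capacity.** Favoring a flow on one link may idle another. Even bounded weights can destabilize a network (Section 5).
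- **Weights change during a transfer.** The state must record every flow's progress, and the heavy-traffic theory for fixed route weights does not apply.
- **The benchmark sees the future.** A lower bound must hold on sample paths, for all schedules at once.

First, we show that every *local* rule, in which a flow's weight depends only on its own route, size and progress, is stable at all loads strictly within capacity (Theorem 4.1).

Second, we compute the heavy-traffic completion time of every local rule that ignores routes. It is the product of a term for the network and a term for the rule (Theorem 4.2). The best such rule therefore does not depend on the topology. It is a threshold rule (Lemma 3.1).

Third, and this is the main result, we prove that in heavy traffic this rule is within a factor $(2-1/K)d$ of the offline optimum (Theorem 4.3). The factor $d$ is necessary for such rules (Theorem 4.6).

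Finally, we show that the shortest-flow rule has no first-order benefit when $d=1$ (Corollary 4.4), and that the threshold rule can be learned from exact rate measurements (Corollary 4.5). The heavy-traffic statements all use Assumption 1 below.

## 2 Problem Formulation

A network has finitely many links $l$, with capacities $C_l$, and $R$ routes $r$, each a nonempty set of links. Let $A$ be the link–route incidence matrix. Flows arrive on route $r$ as a Poisson process of rate $\lambda_r>0$, independently across routes. Sizes are i.i.d. copies of $S>0$, with $\mathbb E S<\infty$. The load of route $r$ is $\rho_r=\lambda_r\mathbb E S$, and the vector of link slacks is $\Delta=C-A\rho$.

**Protocol selection.** At each time, each alive flow $i$ runs one of finitely many protocols and has that protocol's weight $w_i$. The smallest weight is $1$ and the largest is $K$. Let $N_r$, $W_r$ and $Z_r$ be the number, total remaining size and total weight of the flows on route $r$. Put $N=\sum_rN_r$ and $Z=\sum_rZ_r$.

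**Bandwidth sharing.** Rates maximize $\sum_iw_i\log(\text{rate}_i)$ subject to the capacities [5], [6]. On one link this is the model of [1] in continuous time, with deterministic weights, constant capacity and full utilization. On a network it extends that model to end-to-end protocols.

Let $\Lambda_r$ be the total rate of route $r$, and let $U=C-A\Lambda\ge0$. The optimality conditions give link prices $q\ge0$ and route prices $p=A^{\mathsf T}q$ such that

$$\text{rate}_i=\frac{w_i}{p_r}\quad(i\text{ on }r),\qquad Z_r=p_r\Lambda_r,\qquad q\cdot U=0,\qquad Z=q\cdot C. \tag{1}$$

We fix one measurable choice of $q$ as a function of $(Z_r)$.

**Total completion time minimization.** The total time that flows spend in the network up to time $t$ is $\int_0^tN$. The *cost* of a policy is the long-run average of $N$. By Little's law, it is the mean completion time multiplied by $\sum_r\lambda_r$. The offline optimum is

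$$\mathrm{OPT}=\liminf_{t\to\infty}\ \frac1t\,\inf\int_0^tN(u)\,du .$$

The network starts empty, and the infimum is over all measurable assignments of weights in $[1,K]$, chosen with knowledge of all arrivals and sizes.

**Local rules.** A local rule gives a flow on route $r$, with size $S$ and remaining size $x$, the weight $w_r(S,x)$. This is a measurable function, with finitely many switches in $x$ for each $S$. The rule is *route-blind* if it does not depend on $r$.

**Heavy traffic.** We let a set $\mathcal B\ne\emptyset$ of *bottleneck* links approach saturation.

**Assumption 1.** *The arrival rates, size distribution and protocols are fixed, and $\mathbb E S^3<\infty$. As $\epsilon\downarrow0$, $\Delta_l=\epsilon\beta_l$ for $l\in\mathcal B$, with fixed $\beta_l>0$. The other links have fixed positive slack. The matrix $A_{\mathcal B}$ of bottleneck rows has full row rank.*

Let $d$ be the largest number of bottlenecks on one route, and put

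$$\Phi=\sum_{l\in\mathcal B}\frac{(A\rho)_l}{\Delta_l}.$$

We will see that $\Phi$ is, to first order, the cost of running a single protocol. Finally, $S_e$ denotes the residual size, with density $\Pr(S>x)/\mathbb E S$, and $e(y)=\mathbb E(S_e-y)_+$.

## 3 Online Protocol Selection

### 3.1 A Virtual-Time Model of Protocol Interactions

Give route $r$ a clock that runs at speed $1/p_r$. By (1), a flow sends data at rate $w_i$ per unit of this *virtual time*. Under a local rule, its life in virtual time therefore does not depend on other flows. This time change is classical for a single queue [7].

Let $k(a)$ be the flow's weight at virtual age $a$, taken right-continuous. It lies in $[1,K]$ until the virtual lifetime $\tau=\int_0^Sdx/w\le S$, and is zero afterwards. Also $\int k=S$. For route $r$ define

$$g_r(s)=\lambda_r\mathbb E k(s),\qquad G_r(s)=\int_s^\infty g_r,\qquad \nu_r=\lambda_r\mathbb E\tau,\qquad B_r=\int_0^\infty G_r=\lambda_r\,\mathbb E\!\int_0^S\frac{x}{w}\,dx .$$

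Note that $G_r(0)=\rho_r$. We summarize the flows on the route, with virtual ages $a_i$, by

$$Y_r(s)=\sum_ik_i(a_i+s).$$

This is the total weight they will have after $s$ more units of virtual time. Thus $Y_r(0)=Z_r$ and $\int Y_r=W_r$.

### 3.2 Protocol Selection with Known Parameters

In this subsection and the next, assume $\mathbb E S^2<\infty$.

**Algorithm intuition.** A saturated link carries a backlog of bytes that scheduling cannot remove. To have few flows, that backlog should sit in flows with large remaining sizes. If the price stays near $p_r$ for a long time, then $N_r\approx\nu_rp_r$ and $W_r\approx B_rp_r$. The mean remaining size of an alive flow is then

$$\theta(w)=\frac{\mathbb E\int_0^S(x/w)\,dx}{\mathbb E\int_0^S(1/w)\,dx}.$$

To raise a mean, one should hurry the flows below it and hold back those above it.

Let $w_y$ be the *threshold rule*: weight $K$ when $x\le y$, and weight $1$ otherwise. Let $\theta^*$ be the unique root of the continuous, strictly decreasing function

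$$f(y)=K\,\mathbb E(S_e-y)_+-\mathbb E(y-S_e)_+ . \tag{2}$$

In statistics, $\theta^*$ is called an expectile of $S_e$ [8]. We also need the conditional value-at-risk [9]

$$c^*=\min_{y\ge0}\{y+Ke(y)\}.$$

**Lemma 3.1.** *(a) Every route-blind rule has $\theta(w)\le\theta^*$, with equality for $w_{\theta^*}$. (b) If $y\le\theta^*$, then $\theta(w_y)\ge y$. (c) $c^*\le(2-1/K)\theta^*$.*

*Proof.* For $w\in[1,K]$ we have $(x-y)/w\le(x-y)_+-(y-x)_+/K$, with equality for $w=w_y$. Integrating over $x\in[0,S]$ and taking expectations gives

$$(\theta(w)-y)\,\mathbb E\tau\le f(y)\,\mathbb E S/K,$$

again with equality for $w_y$. This proves (a) and (b).

For (c), choose $y$ with $\Pr(S_e>y)=1/K$. Then $c^*\le y+Ke(y)=K\,\mathbb E[S_e;S_e>y]$, while

$$\theta^*\ge\theta(w_y)\ge\frac{\mathbb E[S_e;S_e>y]}{1/K+(1-1/K)/K}\ge\frac{c^*}{2-1/K}.\qquad\blacksquare$$

### 3.3 Protocol Selection with Unknown Parameters

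By (1), two flows on one route have rates in the ratio of their weights. Exact rate measurements therefore reveal the weights. The threshold can be estimated from observed sizes.

> **Algorithm 1: Threshold Protocol Selection**
>
> **Input:** tolerance $\eta>0$. Put $\mu=(1+\eta)^{1/3}$.
>
> 1. Compare each protocol with a reference protocol, using two concurrent flows on one route. Record the two extreme protocols and $K$. Set $y=1$.
> 2. At each later arrival, compute the root $\hat\theta$ of (2) for the empirical size distribution.
> 3. If $\hat\theta\notin[y,\mu^3y]$, reset $y$ to the integer power of $\mu$ in $(\hat\theta/\mu^2,\hat\theta/\mu]$.
> 4. Each flow runs the most aggressive protocol when its remaining size is at most $y$, and the least aggressive one otherwise.

## 4 Performance Guarantees

The longer proofs are in the appendices.

### 4.1 Stability at All Loads

**Theorem 4.1.** *Suppose $(1+\eta)A\rho\le C$ for some $\eta>0$. Under any local rule, the network empties almost surely from any state with finitely many flows, and its regeneration cycles have finite mean. In steady state,*

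$$\mathbb E N\le\mathbb E Z\le KR\,(1+1/\eta)\ln(1+1/\eta).$$

Only $\mathbb E S<\infty$ is needed here. The cost of a local rule is thus almost surely its steady-state value of $\mathbb E N$.

### 4.2 Completion Times in Heavy Traffic

**Theorem 4.2.** *Let Assumption 1 hold and fix a local rule. Put*

$$H=A_{\mathcal B}\,\mathrm{diag}(B_r)A_{\mathcal B}^{\mathsf T},\qquad \Gamma=\mathbb E S^2\cdot A_{\mathcal B}\,\mathrm{diag}(\lambda_r)A_{\mathcal B}^{\mathsf T}.$$

*(a) There is a vector $m\ge0$ with $\beta\cdot m\le\frac12\mathrm{tr}(H^{-1}\Gamma)$ such that $\epsilon\,\mathbb E N_r\to\nu_r\sum_{l\in r\cap\mathcal B}m_l$ for every route $r$.*

*(b) If the rule $w$ is route-blind, the mean completion time on route $r$ is*

$$\frac{\mathbb E S^2}{2\,\theta(w)}\sum_{l\in r\cap\mathcal B}\frac1{\Delta_l}+o(1/\epsilon), \tag{3}$$

*and the cost is $(1+o(1))\,\Phi\,\mathbb E S_e/\theta(w)$.*

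**Implications.** A single protocol has $\theta=\mathbb E S_e$ and cost $(1+o(1))\Phi$. A route-blind rule divides the leading term of (3) by the same *gain* $\theta(w)/\mathbb E S_e$ on every route of every network. The best gain is $\gamma^*=\theta^*/\mathbb E S_e$. It exceeds $1$ whenever $K>1$, because then $f(\mathbb E S_e)>0$.

### 4.3 Comparison with the Offline Optimum

**Theorem 4.3 (main result).** *Under Assumption 1, the rule $w_{\theta^*}$ has cost $(1+o(1))\Phi/\gamma^*$, and no route-blind local rule has a smaller first-order cost. Almost surely,*

$$\mathrm{OPT}\ge(1-o(1))\,\frac{\Phi\,\mathbb E S_e}{d\,c^*}. \tag{4}$$

*Consequently,*

$$\frac{\mathrm{cost}(w_{\theta^*})}{\mathrm{OPT}}\le\frac{d\,c^*}{\theta^*}+o(1)\le\Big(2-\frac1K\Big)d+o(1).$$

*Proof.* Combine Theorem 4.2(b), Lemma 3.1 and the bound (4), which is proved in Appendix D. $\blacksquare$

**Implications.** The limiting factor is below $2d$ for every network size, every $K$ and every size distribution allowed by Assumption 1. When each route meets at most one bottleneck, central control and knowledge of the future together are worth less than a factor of two. For bounded or exponential sizes, $c^*/\theta^*\to1$ as $K\to\infty$.

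**Corollary 4.4.** *Let Assumption 1 hold and fix $n_0$. Any schedule in which at most $n_0$ flows have weight above $1$ at any time has, almost surely, lower long-run average cost at least $(1-o(1))\Phi/d$.*

The proof is in Appendix D. The corollary covers the rule that the algorithm of [1] follows once it knows the weights. When $d=1$, that rule costs at least $\gamma^*-o(1)$ times as much as the threshold rule. For $K>1$ and small $\epsilon$, its regret against the offline optimum therefore grows linearly in time, already on one link. In our model, convergence to the shortest-flow rule is not convergence to the optimum, although [1] identifies the two.

**Corollary 4.5.** *Under Assumption 1, with exact rate measurements, Algorithm 1 almost surely has cost at most $(1+\eta+o(1))\Phi/\gamma^*$.*

*Proof.* Step 1 ends in finite time, since two flows coexist on a route infinitely often. By the strong law and the monotonicity of (2), $\hat\theta\to\theta^*$. After a reset, another reset requires $\hat\theta$ to move by a factor of at least $\mu$. So $y$ is eventually constant, and equals one of the finitely many powers of $\mu$ in $[\theta^*/(1+\eta),\theta^*]$.

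For each integer time and each such $y$, switching to $w_y$ forever at that time gives the steady-state cost of $w_y$ almost surely, by Theorem 4.1. Algorithm 1 coincides with one of these countably many policies. Now apply Theorem 4.2(b) and Lemma 3.1(b). $\blacksquare$

### 4.4 The Dependence on $d$

**Theorem 4.6.** *For every $d\ge1$ and $\eta>0$, there is an instance satisfying Assumption 1, with three protocols and at most $d$ bottlenecks per route, on which every route-blind local rule costs at least $(d-\eta)\,\mathrm{OPT}$ for small $\epsilon$.*

*Proof.* Take $d$ bottlenecks with $\beta_l=1$, unit sizes, and weights $1,n,n^2$. A long route crosses all links and has arrival rate $1$. Each link also has a one-link route with arrival rate $\mu$. Since $\theta(w)\le1$ and $\mathbb E S_e=1/2$, every route-blind rule has $\lim\epsilon\,\mathbb E N\ge d/2$.

Now give the one-link flows weight $1$. Give the long flows weight $n^2$ below the threshold $y=\sqrt n/(1+\sqrt n)$ and weight $n$ above it. The long route then has $\nu_0\le1/n$ and $B_0/\nu_0=y$. Moreover $H=B_0\mathbf 1\mathbf 1^{\mathsf T}+(\mu/2)I$ and $\Gamma=\mathbf 1\mathbf 1^{\mathsf T}+\mu I$. Theorem 4.2(a) gives

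$$\lim\epsilon\,\mathbb E N\le(\nu_0+\mu)\Big(d-1+\frac{d+\mu}{2dB_0+\mu}\Big).$$

As $\mu\to0$ and then $n\to\infty$, the right side tends to $1/2$. $\blacksquare$

## 5 Worked Examples

**Size of the gain.** Table 1 evaluates the formulas above. By (4), when $d=1$ no schedule has a first-order gain above $c^*/\mathbb E S_e$.

TABLE 1: Heavy-traffic gain over a single protocol.

| Size distribution | $\gamma^*$ at $K=10$ | $c^*/\mathbb E S_e$ at $K=10$ | $\gamma^*$ as $K\to\infty$ |
|---|---|---|---|
| Constant | 1.52 | 1.90 | $\to2$ |
| Exponential | 2.10 | 3.30 | $\sim\ln K$ |
| $\Pr(S>x)=(1+x)^{-4}$ | 2.66 | 4.46 | $\sim(4K)^{1/3}$ |

The gain can approach $K$. Let sizes be $1$ or $M$, with a fraction $\pi$ of the bytes in the large flows. The threshold $y=1$ has gain at least $(1-1/\mathbb E S_e)/(\pi+1/K)$. This tends to $K$ as $\pi\to0$ and $\pi M\to\infty$.

**Why locality matters.** Take three unit-capacity links and three routes, one for each pair of links. Give weight $K>2$ to all flows on a route with the most flows, say route 1, and weight $1$ to the rest. By (1), $p_1\le Z$, so $\Lambda_1\ge Z_1/Z\ge K/(K+2)$. The total rate is at most $2-\Lambda_1\le(K+4)/(K+2)<3/2$. Equal route loads slightly below $1/2$ are within capacity, yet the backlog grows linearly. So bounded weights alone do not imply Theorem 4.1.

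## 6 Related Work

**Size-dependent weights.** The selection problem comes from [1]. Weights that depend on flow size or progress were proposed by Yang and de Veciana [10] and by Deb, Ganesh and Key [11]. Verloop, Borst and Núñez-Queija [3] showed that strict size-based priority can be unstable in networks.

**Single queues.** Grishechkin [7] analyzed generalized processor sharing through branching processes, including heavy traffic. Verloop, Ayesta and Núñez-Queija [12] treated phase-dependent weights in heavy traffic and studied how to choose them. The one-link case of (3) belongs to this line of work, and we do not claim it as new. To our knowledge, neither the network formula for progress-dependent weights nor a comparison with the weight-constrained offline optimum was known.

**Bandwidth-sharing networks.** For fixed route weights, Paganini et al. [13] proved fluid stability with general sizes, and Fu and Williams [14] studied the critical fluid model. Our first Lyapunov function adapts that of [13] to the virtual-time profiles $Y_r$. Heavy-traffic results for fixed route weights were obtained by Kang et al. [15] and Ye and Yao [16], and for phase-type sizes by Vlasiou, Zhang and Zwart [17] and Wang et al. [18]. We use the reflection geometry of these papers and Bramson's approach to state-space collapse [19]. Our second Lyapunov function is an available storage function in the sense of Willems [20].

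## 7 Discussion and Conclusion

In heavy traffic, near-optimal protocol selection needs only two protocols, one number shared by all senders, and at most one switch per flow. That number is the mean remaining size of the flows that the rule itself leaves in the network.

Several questions remain. Our optimality results are asymptotic and do not bound the ratio at a given load. We do not know whether the factor $2-1/K$ can be lowered for $d=1$, or whether rules that use routes can remove the factor $d$. Noisy weights, varying capacities and protocol-dependent utilization are outside our model.

## Appendix A: Proof of Theorem 4.1

In all appendices, we choose the time unit so that $C_l\le1$, and we drop the index $r$ when treating one route. By (1), a nonempty route has $p_r\ge1$, and always $Z_r\le p_r\le Z/C_{\min}$.

The *drift* of a function $V\ge0$ of the state is its upper right derivative between arrivals plus its expected rate of change due to arrivals. Our functions are continuous between arrivals. If the drift is at most $f_1-f_2$ with $f_1,f_2\ge0$, then Dynkin's formula, localization and Fatou's lemma give

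$$\mathbb E\int_0^tf_2\le V(0)+\mathbb E\int_0^tf_1 .$$

Once a steady state exists, this yields $\mathbb E f_2\le\mathbb E f_1$.

For each route, put $\tilde G=G+\eta\rho$ and

$$V_r=\int_0^\infty\frac{Y^2}{2\tilde G}\,ds,\qquad D_r=\frac1{2p}\int_0^\infty g\Big(\frac Y{\tilde G}-p\Big)^2ds,$$

with $D_r=0$ if $p=0$. Suppose $p>0$. Between arrivals, $Y$ shifts left at speed $1/p$, so $V_r$ changes at rate

$$-\frac1{2p}\Big(\frac{Z_r^2}{(1+\eta)\rho}+\int\frac{gY^2}{\tilde G^2}\Big).$$

Arrivals contribute $\int gY/\tilde G+\lambda\mathbb E\int k^2/(2\tilde G)$. Since $k^2\le Kk$, the last term is at most $\frac K2\int g/\tilde G=\frac K2\ln(1+1/\eta)$.

Complete the square, and use $-Z_r^2/(2x)\le x/2-Z_r$ with $x=(1+\eta)\rho p$. The drift of $V_r$ is at most

$$(1+\eta/2)\rho p-Z_r-D_r+\tfrac K2\ln(1+1/\eta).$$

This also holds if $p=0$, when the route is empty. By (1), $\sum_r\rho_rp_r=q\cdot A\rho\le Z/(1+\eta)$. With $D=\sum_rD_r$, the drift of $\sum_rV_r$ is therefore at most

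$$-\frac{\eta}{2(1+\eta)}Z-D+\frac{KR}2\ln(1+1/\eta). \tag{5}$$

It remains to prove recurrence. By (5), there is a $z$ such that, from any initial state, the upper time average of $\Pr(Z>z)$ is at most $1/4$. When $Z\le z$, every flow has rate at least $C_{\min}/z$. The long-run rate at which flows with remaining size above $y$ send data is at most $\sum_r\lambda_r\mathbb E(S-y)_+$. So, for large $y$, the upper time average of the probability that $Z\le z$ and such a flow exists is at most $1/4$.

In all other states the backlog is at most $zy$. A nonempty network has total rate at least $C_{\min}$, so it empties if no flow arrives for a time $zy/C_{\min}$. Hence the lower time average of $\Pr(\text{empty})$ is at least a positive constant, independent of the initial state. It follows that the network empties almost surely and that cycles have finite mean. The bound on $\mathbb E Z$ follows from (5). $\blacksquare$

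We record two steady-state identities. All arriving data is served, so $\mathbb E U=\Delta$. Virtual age grows at speed $1/p_r$, so the renewal-reward theorem gives, for $\varphi\ge0$,

$$\mathbb E\Big[\sum_{i\text{ on }r}\frac{\varphi(S_i,a_i)}{p_r}\Big]=\lambda_r\,\mathbb E\int_0^\tau\varphi(S,a)\,da. \tag{6}$$

## Appendix B: Bounds at the Heavy-Traffic Scale

In Appendices B and C, Assumption 1 holds and the network is stationary under a fixed local rule. The symbol $\lesssim$ hides constants independent of $\epsilon$. For some $c>0$ we have $\Delta\ge c\epsilon C$. Hence $q\cdot\Delta\ge c\epsilon Z$, and (5) with $\eta=c\epsilon$ gives $\epsilon\,\mathbb E D\to0$.

The bound of Theorem 4.1 loses a logarithm, which we now remove. Fix $h>0$ with $\Pr(\tau>2h)>0$ on every route. For $\phi\in L^2[0,\infty)$, extended by zero to $\mathbb R$, define

$$\mathcal E(\phi)=\int_0^\infty g(a)\,\|\phi-\phi(\cdot-a)\|_2^2\,da=2\rho\int\phi^2-2\iint_{u<v}g(v-u)\phi(u)\phi(v)\,du\,dv .$$

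Let $\|Y\|=\sup\{\int\phi Y:\mathcal E(\phi)\le1\}$ be the dual Hilbert norm. Then

$$Q(Y):=\tfrac12\|Y\|^2=\sup_\phi\Big\{\int\phi Y-\tfrac12\mathcal E(\phi)\Big\}.$$

The function $g$ is bounded below on $[0,2h]$. So if $\mathcal E(\phi)\le1$, some $a\in[h/2,h]$ has $\|\phi-\phi(\cdot-a)\|_2\lesssim1$. Telescoping $\lceil\sigma/a\rceil$ such differences gives $\|\phi\|_{L^2[0,\sigma]}\lesssim1+\sigma$. Thus $\|Y\|\lesssim(1+\sigma)\|Y\|_2$ whenever $Y$ is supported on $[0,\sigma]$. In particular, shifts of such functions are continuous in $\|\cdot\|$. We obtain

$$\|k(a+\cdot)\|\lesssim(1+S)^{3/2},\qquad\int_0^hY\lesssim\|Y\|, \tag{7}$$

the second by testing against $\mathbf 1_{[0,h]}$. So $\mathbb E\|k\|^2<\infty$, and $g=\lambda\mathbb E k$ as a Bochner integral. For the whole network, write $\|Y\|^2=\sum_r\|Y_r\|^2$.

**Lemma B.1.** *(a) $\epsilon\,\mathbb E Z\lesssim1$. (b) For each $T$, $\sup_{t\le T/\epsilon^2}\epsilon\|Y(t)\|$ is tight. (c) $\lim_{m\to\infty}\limsup_{\epsilon\to0}\mathbb E[\epsilon Z;\epsilon Z>m]=0$.*

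*Proof.* Consider one route with price $p>0$. In the supremum defining $Q(Y)$, use test functions equal to $p$ on $[0,a)$ and arbitrary afterwards. Dropping the nonnegative double integral over $[0,a)^2$ gives

$$Q(Y)\ge p\int_0^aY-\rho p^2a+Q\Big(Y(a+\cdot)+p\int_0^ag(u+\cdot)\,du\Big).$$

Use $Q(X+X')\ge Q(X)+\langle X,X'\rangle$ and let $a\downarrow0$. Since virtual time runs at speed $1/p$, the upper right derivative of $Q(Y_r)$ between arrivals is at most $\rho p-Z_r-\langle Y_r,g\rangle$. This is trivially true when $p=0$. By (1), $\sum_r(\rho_rp_r-Z_r)=-q\cdot\Delta\le-c\epsilon Z$.

For $b\ge0$, let $\Psi_b=\frac12(\|Y\|-b)_+^2$. Its gradient $(1-b/\|Y\|)_+Y$ is 1-Lipschitz. The first-order effect of arrivals cancels the terms $\langle Y_r,g_r\rangle$, so the drift of $\Psi_b$ is at most

$$-c\epsilon Z\Big(1-\frac b{\|Y\|}\Big)_++\frac12\sum_r\lambda_r\,\mathbb E_k\big[\|k\|^2;\ \|Y\|+\|k\|>b\big]. \tag{8}$$

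Taking $b=0$ proves (a), and so $\epsilon p_r$ is tight. By (6), (7) and the triangle inequality, $\mathbb E[\|Y_r\|/p_r;\,N_r>0]\lesssim\mathbb E(1+S)^{5/2}$. Hence $\epsilon\|Y\|$ is tight at a fixed time. The drift of $\Psi_0$ is bounded above by a constant, so the maximal inequality for nonnegative supermartingales gives (b).

Taking $b=m/\epsilon$ in (8) gives

$$\mathbb E[\epsilon Z;\ \epsilon\|Y\|>2m]\lesssim\Pr(\epsilon\|Y\|>m/2)+\sum_r\mathbb E\big[\|k\|^2;\ \epsilon\|k\|>m/2\big].$$

This tends to $0$ as $m\to\infty$, uniformly in small $\epsilon$. Also,

$$D_r\ge\frac{p_r}2\int_0^hg-\int_0^h\frac{gY_r}{\tilde G}.$$

Since $G(h)>0$, (7) gives $Z\le\sum_rp_r\lesssim D+\|Y\|$. Together with $\epsilon\,\mathbb E D\to0$, these two bounds prove (c). $\blacksquare$

## Appendix C: Proof of Theorem 4.2

Fix $T$ and put $t_1=(T+1)/\epsilon^2$. For each route, let $P=\max(p,1)$ and $v(t)=\int_0^tdu/P(u)$. This clock measures virtual age whenever the route is nonempty. Let $\tilde P(v)$ be the value of $P$ when the clock reads $v$, with $\tilde P=0$ for $v<0$. Define the smoothed quantities

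$$\hat Y(t,s)=\int_0^\infty g(s+a)\tilde P(v(t)-a)\,da,\qquad\hat N(t)=\int_0^\infty\lambda\Pr(\tau>a)\tilde P(v(t)-a)\,da,$$

together with $\hat Z_r=\hat Y(t,0)$ and $\hat W_r=\int\hat Y(t,s)\,ds$. Let $\xi_r(t)$ be the amount of data arriving on $r$ during $(0,t]$, minus $\rho_rt$.

### C.1 A Law of Large Numbers

**Lemma C.1.** *For each $\eta>0$ there are $b$ and $\delta_\epsilon\to0$ such that, for small $\epsilon$, the following hold on all routes with probability at least $1-\eta$:*

*(i) $P\le b/\epsilon$ on $[0,t_1]$.*

*(ii) $|\xi(t)-\xi(u)|\le\delta_\epsilon/\epsilon$ for $t,u\le t_1$ with $|t-u|\le\epsilon^{-3/2}$.*

*(iii) $|Z_r-\hat Z_r|+|W_r-\hat W_r|+|N_r-\hat N_r|\le\delta_\epsilon/\epsilon$ on $[\epsilon^{-2}/2,t_1]$, outside an exceptional set of measure at most $\epsilon$.*

*Proof.* Donsker's theorem gives (ii). Call a flow *new* if it arrives after time $0$, and *old* otherwise.

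*Step 1: the clocks keep moving.* By Lemma B.1(b) and (7), for large $m$ we have $\int_0^hY_r\le m/\epsilon$ throughout $[0,t_1]$, with probability close to $1$. For large $b_1$, a Chernoff bound over $O(1/\epsilon)$ blocks shows the following with probability tending to $1$: every subinterval of length $b_1/\epsilon$ has more than $m/(h\epsilon)$ arrivals with $\tau>2h$ on each route.

If a clock advanced by less than $h$ in such an interval, each of these flows would contribute at least $h$ to $\int_0^hY_r$ at its end. That is a contradiction. So every clock advances by at least $h$ in every such interval.

Since $\mathbb E S^3<\infty$, with probability tending to $1$ no new flow is larger than $\epsilon^{-2/3}$. Let $\Omega$ be the intersection of these events.

*Step 2: large new flows.* Say a flow has class $j\ge0$ if $2^j\le1+S<2^{j+1}$. On $\Omega$, a new flow of class $j$ stays for a time at most $b_22^j/\epsilon$, for a constant $b_2$. Split time into blocks of that length. The new class-$j$ flows alive at any moment arrived in two adjacent blocks.

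The number arriving in one block is Poisson with mean $\mu_j\lesssim2^j\Pr(\text{class }j)/\epsilon$. The expected maximum of $n$ such counts is at most $(e-1)\mu_j+\ln n$, by Jensen's inequality applied to their exponentials. Summing over classes gives, uniformly in $M\ge0$,

$$\mathbb E\Big[\mathbf 1_\Omega\sup_{t\le t_1}\sum_{\substack{i\text{ new, alive}\\S_i>M}}(1+S_i)\Big]\lesssim\frac{\mathbb E[(1+S)^2;\,1+S>M/2]}\epsilon+\epsilon^{-2/3}\ln\frac1\epsilon. \tag{9}$$

Take $M=0$, and use Lemma B.1(a) for the old flows. Then $\sup_t\epsilon N(t)$ is tight, which proves (i).

*Step 3: truncation.* Each of $Z_r,W_r,N_r$ has the form $\sum_i\varphi(S_i,a_i)$, with $0\le\varphi\le K(1+S)\mathbf 1\{a<\tau\}$. Its smoothed version is $\int\lambda\mathbb E\varphi(S,a)\tilde P(v(t)-a)\,da$.

Work on $\Omega$ and the event (i). After multiplication by $\epsilon$, the following three contributions vanish in probability, uniformly on $[\epsilon^{-2}/2,t_1]$, as $\epsilon\to0$ and then $M\to\infty$.

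- New flows larger than $M$, by (9).
- Sizes above $M$ in the smoothed version, which contribute at most $(b/\epsilon)\lambda K\,\mathbb E[S(1+S);S>M]$.
- Old flows. By Step 1, those still alive at time $\epsilon^{-2}/2$ are larger than $M$ when $\epsilon$ is small. Apply (6) at time $0$ to $(1+S)\mathbf 1\{S>M\}$, and use the tightness of $\epsilon p_r$.

*Step 4: the remaining flows.* Let $\varphi_M=\varphi\mathbf 1\{S\le M\}$, extended by zero to negative ages. Let $\sigma$ be the first time some $P$ exceeds $b/\epsilon$, capped at $t_1$. For a fixed clock reading $v$, sum over new flows with arrival times $u_i$ and put

$$X_v=\sum_{u_i\le\sigma}\varphi_M(S_i,v-v(u_i))-\int_0^\sigma\lambda\,\mathbb E_S\varphi_M(S,v-v(u))\,du .$$

The clock is continuous and adapted, so $X_v$ is the terminal value of a martingale. Its jumps are at most $J=K(1+M)$. Changing variables to virtual time shows that its predictable variation is at most $s^2=\lambda J^2Mb/\epsilon$.

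Freedman's inequality [21] states that $\Pr(|X_v|>z)\le2\exp(-z^2/(2s^2+2Jz))$. For $z=x/\epsilon$ with fixed $x>0$, this is exponentially small in $1/\epsilon$.

On the event (i), the remaining error at time $t$ is $X_{v(t)}$. Also $dt\le(b/\epsilon)\,dv$ and $v(t)\le t_1$. By Fubini's theorem, the expected measure of the times at which this error exceeds $x/\epsilon$ is $o(\epsilon)$. With Step 3, this proves (iii) with any fixed $x>0$ in place of $\delta_\epsilon$. A diagonal argument finishes the proof. $\blacksquare$

### C.2 State-Space Collapse

**Lemma C.2.** *On the event of Lemma C.1, uniformly over non-exceptional $t\in[\epsilon^{-2},t_1]$, the quantities $W_r-B_rp_r$, $N_r-\nu_rp_r$ and $q_l$ for $l\notin\mathcal B$ are all $o(1/\epsilon)$.*

*Proof.* The argument is deterministic. By (i), $0\le\hat Y\le(b/\epsilon)G$. Integrating over $\{G>0\}$, define

$$\hat V_r=\int\frac{\hat Y^2}{2G}\,ds\lesssim\epsilon^{-2},\qquad\hat D_r=\frac1{2P}\int g\Big(\frac{\hat Y}G-P\Big)^2ds .$$

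Let $\hat V$ and $\hat D$ be their sums over routes.

*Step 1: dissipation.* For a fixed clock reading $u\ge v$, put $y(v)=\int_0^vg(u-v')\tilde P(v')\,dv'$. This is $\hat Y$ at clock reading $v$ and offset $s=u-v$. With $g$ and $G$ evaluated at $u-v$,

$$\frac d{dv}\frac{y^2}{2G}=\frac g2\Big(\tilde P^2-\Big(\frac yG-\tilde P\Big)^2\Big).$$

Integrating in $v$ and then in $u$ shows that

$$\frac{d\hat V_r}{dv}=\frac{\rho P^2}2-\frac{\hat Z_r^2}{2\rho}-P\hat D_r\le P(\rho P-\hat Z_r-\hat D_r).$$

Using $P\le p+1$ and (1), we get

$$\frac{d\hat V}{dt}\le-q\cdot\Delta-\hat D+\sum_r(\rho_r+Z_r-\hat Z_r). \tag{10}$$

Choose $L\to\infty$ with $L\delta_\epsilon\to0$ and $2L\le\epsilon^{-1/2}$. Over the window $[t-2L/\epsilon,t]$, the absolute value of the last sum in (10) integrates to $o(\epsilon^{-2})$. So the first half of the window contains a non-exceptional time $t_0$ with

$$q\cdot\Delta+\hat D\lesssim\frac1{L\epsilon}.$$

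Moreover, $\hat V(u)\le\hat V(t_0)+o(\epsilon^{-2})$ for $u\in[t_0,t]$.

*Step 2: the state at $t_0$.* Let $q^0$ be $q(t_0)$ with its non-bottleneck coordinates set to zero, and let $p^0=A^{\mathsf T}q^0$. Then $P(t_0)=p^0+o(1/\epsilon)$ and $q^0\cdot\Delta=O(1)$. The bound on $\hat D$ gives

$$\int g\,(\epsilon\hat Y/G-\epsilon p^0)^2\,ds=o(1)\quad\text{at }t_0 .$$

The squared term is bounded. The measure $G\,ds$ is finite, and $g>0$ wherever $G>0$. So the same estimate holds with $G$ in place of $g$. Hence

$$F(u):=\sum_r\int\frac{(\hat Y_r(u,s)-p_r^0G_r(s))^2}{2G_r(s)}\,ds=\hat V(u)-p^0\cdot\hat W(u)+\text{const}$$

satisfies $F(t_0)=o(\epsilon^{-2})$.

*Step 3: the state stays close.* Let $u\in[t_0,t]$ be non-exceptional. Since $A\Lambda\le C$,

$$p^0\cdot(W(u)-W(t_0))\ge p^0\cdot(\xi(u)-\xi(t_0))-(u-t_0)\,q^0\cdot\Delta\ge-o(\epsilon^{-2}).$$

By (iii), the same lower bound holds for $\hat W$. Thus $F(u)=o(\epsilon^{-2})$. The Cauchy–Schwarz inequality gives $\int|\hat Y-p^0G|\,ds=o(1/\epsilon)$, and so $W_r(u)=B_rp_r^0+o(1/\epsilon)$.

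Next, $|\hat Y(u,s)-\hat Y(u,0)|\le(b/\epsilon)\|g(s+\cdot)-g\|_{L^1[0,\infty)}$, and this norm tends to $0$ with $s$. Averaging over small $s$ gives

$$z_r:=Z_r(u)-\rho_rp_r^0=o(1/\epsilon).$$

*Step 4: prices.* At time $u$, (1) gives

$$2z_r=(\Lambda_r+\rho_r)(p_r-p_r^0)+(p_r+p_r^0)(\Lambda_r-\rho_r).$$

Multiply by $(p_r-p_r^0)/(p_r+p_r^0)\in[-1,1]$ and sum over routes, omitting those with $p_r=p_r^0=0$. We have

$$\sum_r(p_r-p_r^0)(\Lambda_r-\rho_r)=(q-q^0)\cdot(\Delta-U)\ge q\cdot\Delta-q^0\cdot\Delta .$$

Therefore

$$\sum_r\rho_r\frac{(p_r-p_r^0)^2}{p_r+p_r^0}+q\cdot\Delta\le2\sum_r|z_r|+q^0\cdot\Delta=o(1/\epsilon).$$

So $p(u)=p^0+o(1/\epsilon)$, and $q_l(u)=o(1/\epsilon)$ for $l\notin\mathcal B$.

Finally, $[t-L/\epsilon,t]$ spans at least $L/b\to\infty$ units of each clock. On this interval $P=p^0+o(1/\epsilon)$, except on a set of clock measure at most $\epsilon$. Hence $\hat N_r(t)=\nu_rp_r^0+o(1/\epsilon)$. Taking $u=t$ and using (iii) completes the proof. $\blacksquare$

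### C.3 The Limit

Move the time origin to $\epsilon^{-2}$. For $t\in[0,T]$, put

$$x^\epsilon(t)=\epsilon H^{-1}A_{\mathcal B}W(t/\epsilon^2),\qquad I^\epsilon(t)=\epsilon\int_0^{t/\epsilon^2}U_{\mathcal B}(u)\,du .$$

Then $x^\epsilon=f^\epsilon+H^{-1}I^\epsilon$, where

$$f^\epsilon(t)=x^\epsilon(0)+H^{-1}\big(\epsilon A_{\mathcal B}\,\xi(t/\epsilon^2)-\beta t\big).$$

The process $\epsilon A_{\mathcal B}\xi(\cdot/\epsilon^2)$ is independent of $x^\epsilon(0)$ and converges to a Brownian motion with covariance $\Gamma$. Also $\mathbb E I^\epsilon(T)=\beta T$.

By Lemma C.2, $x^\epsilon=\epsilon q_{\mathcal B}+o(1)$ at non-exceptional times. By (ii), $x^\epsilon$ changes by $o(1)$ between any time and a nearby non-exceptional time. The exceptional times carry $I^\epsilon$-mass $O(\epsilon^2)$, and $q_lU_l=0$. Hence $\sup|x^\epsilon|$ is tight, and in probability

$$\sup_t|(x^\epsilon(t))_-|\to0,\qquad\int_0^T|x^\epsilon_l|\,dI^\epsilon_l\to0\quad(l\in\mathcal B). \tag{11}$$

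We use the following result of Tanaka [22]. For continuous $f$ with $f(0)\ge0$, there is a unique continuous pair $(x,J)$ with $x=f+H^{-1}J\ge0$, $J$ nondecreasing from $0$, and $\int x\cdot dJ=0$. The pair depends continuously on $f$ in the uniform norm. His theorem on convex domains applies because this is normal reflection in the orthant for the inner product $x\cdot Hx'$.

Choose continuous $\tilde f^\epsilon$ with $\tilde f^\epsilon(0)\ge0$ and $\|\tilde f^\epsilon-f^\epsilon\|_\infty\to0$ in probability. Let $(\tilde x^\epsilon,J^\epsilon)$ be the corresponding pair; $J^\epsilon(T)$ is tight by continuity. Put

$$z=H^{-1}(I^\epsilon-J^\epsilon)=x^\epsilon-\tilde x^\epsilon+\tilde f^\epsilon-f^\epsilon .$$

Then $\frac12z(t)\cdot Hz(t)=\int_0^tz\cdot d(I^\epsilon-J^\epsilon)$, which is at most

$$\sum_l\int_0^T|x_l^\epsilon|\,dI_l^\epsilon+\sup|(x^\epsilon)_-|\,|J^\epsilon(T)|_1+\|\tilde f^\epsilon-f^\epsilon\|_\infty\,|I^\epsilon(T)+J^\epsilon(T)|_1 .$$

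By (11), this tends to $0$ in probability. So every subsequential limit of $x^\epsilon$ is a stationary reflected Brownian motion $x$ in the orthant. It has drift $-H^{-1}\beta$, covariance $H^{-1}\Gamma H^{-1}$ and reflection matrix $H^{-1}$.

Such a process, with nondegenerate covariance and positive definite reflection matrix, has a unique stationary law if all its noiseless paths tend to the origin [23]. They do, since along them $\frac d{dt}\frac12x\cdot Hx=-\beta\cdot x$. So $x^\epsilon(0)$ converges to that law.

By stationarity and Lemma C.2, $\epsilon N_r-\nu_r(A_{\mathcal B}^{\mathsf T}x^\epsilon)_r\to0$ in probability at a fixed time. Lemma B.1(c) gives convergence of the means, with $m=\mathbb E x$. By Itô's formula, $\frac12x\cdot Hx$ has drift $-\beta\cdot x+\frac12\mathrm{tr}(H^{-1}\Gamma)$. This gives the bound on $\beta\cdot m$ and proves (a).

For a route-blind rule, $\Gamma=2\kappa H$ with $\kappa=\mathbb E S^2/(2\theta(w)\,\mathbb E\tau)$. Then $H^{1/2}x$ is a Brownian motion with covariance $2\kappa I$ and drift $\mu=-H^{-1/2}\beta$, reflected normally in a simplicial cone. Such a process has invariant density proportional to $\exp(\mu\cdot z/\kappa)$ at the point $z$ [24].

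Hence $x$ has density proportional to $\exp(-\beta\cdot x/\kappa)$, and $m_l=\kappa/\beta_l$. Since $\nu_r\kappa=\lambda_r\mathbb E S^2/(2\theta(w))$, Little's law gives (3). Multiplying by $\lambda_r$ and summing gives the cost. $\blacksquare$

## Appendix D: The Offline Lower Bound

We prove (4) and Corollary 4.4. Consider any schedule with weights in $[1,K]$, starting empty. Define $P$, $v$ and $\tilde P$ as in Appendix C. Fix $y\ge0$, $\delta>0$ and $M<\infty$. Let $W^M$ be the total remaining size of the flows whose original size is at most $M$.

**Step 1: a backlog needs many flows or high prices.** All weights are at least $1$. So a flow that arrived at time $u_i$, and has $S_i\le M$, has remaining size at most

$$y+\int_0^M\mathbf 1\{v(t)-v(u_i)<z<S_i-y\}\,dz .$$

On one route, the flows with $v(t)-v(u_i)<z$ arrived in an interval that ends at $t$ and has length

$$\ell_z(t)=\int_0^z\tilde P(v(t)-a)\,da .$$

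Put $\lambda_z=\lambda\Pr(S>y+z)$, and define

$$\zeta_z(t)=\sup_{u\le t}\big[\#\{\text{arrivals in }[u,t]\text{ with }S>y+z\}-(1+\delta)\lambda_z(t-u)\big].$$

Then

$$W^M(t)\le yN(t)+\sum_r\int_0^M\big[(1+\delta)\lambda_z\ell_z(t)+\zeta_z(t)\big]\,dz .$$

The process $\zeta_z$ does not depend on the schedule. It is the workload of an M/D/1 queue with unit jobs and load $1/(1+\delta)$, or zero if $\lambda_z=0$. Its stationary version dominates it and has mean at most $1/(2\delta)$. By the ergodic theorem, $\int_0^M\zeta_z\,dz$ has long-run average at most $M/(2\delta)$.

For the other term, change to virtual time and apply the Cauchy–Schwarz inequality:

$$\int_0^t\ell_z=\int_0^z\!\int_0^{v(t)}\tilde P(v)\tilde P(v-a)\,dv\,da\le z\int_0^{v(t)}\tilde P^2\,dv=z\int_0^tP .$$

We have $\int_0^\infty z\lambda_z\,dz=\rho_re(y)$. By (1), $\sum_r\rho_rP_r\le\sum_r\rho_r+Z$. Hence, almost surely and for all schedules at once,

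$$\int_0^tW^M\le y\int_0^tN+(1+\delta)e(y)\int_0^t\Big(Z+\sum_r\rho_r\Big)+\frac{RM}{2\delta}\,t+o(t), \tag{12}$$

where the term $o(t)$ depends only on the arrivals.

**Step 2: the backlog is unavoidable.** The part of $W^M$ that crosses link $l$ is at least the workload of a work-conserving queue of speed $C_l$ fed by the same flows. By the Pollaczek–Khinchine formula, that workload has long-run average

$$\frac{(A\lambda)_l\,\mathbb E[S^2;S\le M]}{2\big(\Delta_l+(A\lambda)_l\,\mathbb E[S;S>M]\big)} .$$

Take $M=\epsilon^{-2/3}$ and $\delta=\epsilon^{1/6}$. Then $\mathbb E[S;S>M]\le\mathbb E S^3/M^2=o(\epsilon)$ and $M/\delta=o(1/\epsilon)$. For $l\in\mathcal B$, the average above is $(1-o(1))\,\mathbb E S_e\,(A\rho)_l/\Delta_l$.

Summing over bottlenecks counts each flow at most $d$ times. With (12), this gives

$$\liminf_{t\to\infty}\frac1t\inf\int_0^t\big(yN+e(y)Z\big)\ge(1-o(1))\,\frac{\Phi\,\mathbb E S_e}{d}, \tag{13}$$

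where the infimum is over all schedules.

**Step 3: conclusion.** Every schedule has $Z\le KN$. Choosing $y$ to attain $c^*$ in (13) proves (4). Under the hypothesis of Corollary 4.4, $Z\le N+(K-1)n_0$. Choosing $y=0$, so that $e(y)=\mathbb E S_e$, proves the corollary. $\blacksquare$
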